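# EXACT MINIMAX RISK AND ADAPTIVE DENOISING OF A MULTIDIMENSIONAL SIGNAL OVER ALL PLANS OF EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We find the exact asymptotic minimax $L^2$ risk for recovering a signal on the cube $[-1,1]^d$ from $n$ noisy values. The minimum is taken over all estimates and all plans of experiment, sequential ones included. The signal classes are defined by an arbitrary bound on the error of polynomial approximation, so they may contain unbounded and discontinuous functions.

One explicit plan and one Legendre estimate attain this risk without knowledge of the class or of the noise level. Adaptation requires only that the approximation error decay at some prescribed rate, however slow. We prove that this requirement cannot be dropped.

We also find the exact risk of low-discrepancy plans at smoothness above $d/2$. For the same accuracy, our plan needs only the fraction $(0.9138\ldots)^d$ of their observations. Below smoothness $d/2$ they lose a power of $n$.

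**1. Statement of the problem.** Let $Q=[-1,1]^d$, $d\ge1$, let $d\mu=2^{-d}dx$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where $f$ is a square integrable Borel function and $\sigma>0$. A *plan* is any rule for choosing the points $x_i\in Q$. It may use the earlier observations and an independent randomization. We seek the smallest possible risk $\mathbf E\|\hat f-f\|^2$, constant included, and a single procedure that attains it.

Let $\rho_f(N)$ be the squared distance from $f$ to the polynomials of degree less than $N$ in each variable. Ostrovsky and Sirota [1] use plans of discrepancy $O(n^{-1}\log^dn)$ and an adaptively truncated Legendre series. They assume exponential tail bounds for the errors and

$$\gamma=\lim_{N\to\infty}\rho_f([2^{1/d}N])/\rho_f(N)<1/2.\tag{2}$$

The risk that they state to be attained and optimal is

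$$\mathcal A(n)=\min_N\big(\rho_f(N)+\sigma^2N^d/n\big).\tag{3}$$

(Section 6 comments on an extra factor in one of their formulas.) We remove condition (2), weaken the assumption on the errors, and replace (3) by a smaller quantity that no plan and no estimate can improve.

Exact constants in white noise begin with Pinsker [2]. Blockwise adaptation and monotone filters are developed in [3]–[5], and classes given by a power bound on the tails of the coefficients in [6]. In regression, exact constants for the usual Sobolev classes are known for fixed and random plans [7]–[9] and for sequential plans [10], [11]. In particular, Golubev [10] proved that on a Sobolev ball no sequential plan improves on the equidistant one. For the classes of polynomial approximation, equidistributed plans turn out not to be optimal.

For a *given* polynomial space, least squares on low-discrepancy points is studied in [12], and weighted random sampling in [13]. Integrated-variance designs for polynomials go back to Studden [14]. The closest work on the side of design is [15], where observations are allocated in proportion to the square root of the diagonal of the reproducing kernel. We claim no novelty for that allocation rule. These papers do not give the nonparametric minimax constant or adaptation to it. Minimax rates, without constants, for Legendre classes of every positive smoothness appear in [16] for conditional densities.

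**2. Notation. Assumptions. Construction of the plan and of the estimate.** The errors are independent, and for some $p>2$

$$\mathbf E\xi_i=0,\qquad \mathbf E\xi_i^2\le1,\qquad \sup_i\mathbf E|\xi_i|^p<\infty.\tag{4}$$

All lower bounds are for standard Gaussian errors.

Let $L_l=\sqrt{2l+1}\,P_l$ be the normalized Legendre polynomials. Put $\phi_k(x)=\prod_jL_{k_j}(x_j)$ and $|k|=\max_jk_j$. If $f=\sum c_k\phi_k$, then $\rho_f(N)=\sum_{|k|\ge N}c_k^2$. The number of indices with $|k|=N$ is $s_N=(N+1)^d-N^d$. Write $\mathcal P_N=\operatorname{span}\{\phi_k:|k|<N\}$.

A *profile* is any nonincreasing sequence $\rho(0),\rho(1),\dots$ tending to zero. Define

$$\mathcal F(\rho)=\{f:\ \rho_f(N)\le\rho(N)\ \text{for all }N\},$$

$$R(\rho,\varepsilon)=\inf_{1\ge\lambda_0\ge\lambda_1\ge\dots\ge0}\ \sum_{N\ge0}\Big[(1-\lambda_N)^2\big(\rho(N)-\rho(N+1)\big)+\varepsilon s_N\lambda_N^2\Big].\tag{5}$$

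Weights equal to $0$ or $1$ give $R(\rho,\varepsilon)\le\min_N(\rho(N)+\varepsilon N^d)$. Let $w$ be the arcsine probability density with respect to $\mu$, and define $\kappa$ as follows:

$$w(x)=\prod_{j=1}^d\frac{2}{\pi\sqrt{1-x_j^2}},\qquad \kappa=\Big(\int\sqrt w\,d\mu\Big)^2=\Big(\frac{8\,\Gamma(3/4)^2}{\Gamma(1/4)^2}\Big)^d=(0.9138\ldots)^d.\tag{6}$$

*Blocks and cells.* Put $N_j=j-1+[e^{\sqrt j}]$ for $j\ge0$. Block $j$ is $\{k:N_j\le|k|<N_{j+1}\}$, and its size is $T_j$. We have $N_{j+1}/N_j\to1$ and $\sum_jT_j^{-c}<\infty$ for every $c>0$.

Choose integers $m=m(n)$ and $D=N_J$, $J=J(n)$, with $D\to\infty$ and $D/m\to0$. The points $\cos(\pi l/m)$, $0\le l\le m$, on each axis divide $Q$ into $m^d$ *cells* $A$. The *core* of a cell is the box

$$A^\circ=\Big\{x\in A:\ \sqrt{1-x_j^2}\ge D/m^2\ \text{for all }j\Big\}.$$

In each cell we use two groups of $n_A\ge1$ observations. Any other observations are ignored.

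*Plan I (random).* Assume $m^d=o(n)$ and take

$$n_A=\Big\lceil (n/2-m^d)\,\sqrt{\mu(A)}\Big/\sum_{A'}\sqrt{\mu(A')}\Big\rceil ,\tag{7}$$

so that $2\sum_An_A\le n$. The points are independent and uniform in their cells.

*Plan II (deterministic).* Use the numbers (7), again with $m^d=o(n)$, and arbitrary points of the cores. For instance, all points may be the centres of their cells.

*Plan III (given points).* Suppose the points are prescribed and their discrepancy

$$\delta(n)=\sup_{\text{boxes }B}\big|n^{-1}\#\{i:x_i\in B\}-\mu(B)\big|$$

is at most $n^{-1+o(1)}$. This includes all the plans of [1]. Choose $m$ with $m^{2d}\delta(n)\to0$. Divide the points of each core into two equal groups, discarding one point if necessary.

For Plans II and III we also choose $D\ge n^{1/(2d)-o(1)}$, which is compatible with the other requirements.

*The estimate.* For $e=1,2$, let $Y_e$ be the step function equal on each cell to the mean of the $y_i$ of group $e$. Let $S_eg$ be the same step function formed from the values $g(x_i)$. Let $P$ be the orthogonal projection onto $\mathcal P_D$. The operator $G_e=PS_e$ is invertible on $\mathcal P_D$ for large $n$, by (18) below. Put $g_e=G_e^{-1}PY_e$.

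Let $U_j$ and $V_j$ be the projections of $(g_1+g_2)/2$ and $(g_1-g_2)/2$ onto the span of block $j$. The estimate is

$$f_n=\sum_{j<J}\Psi_{t_j}(U_j,V_j),\qquad \Psi_t(U,V)=\Big(\|U\|-\frac{\|V\|^2}{\|U\|}-t\Big)_+\frac U{\|U\|},\qquad t_j=\frac{T_j^{1/4}}{\sqrt n},\tag{8}$$

with $\Psi_t(0,V)=0$. It uses neither $\rho$ nor $\sigma$ nor $p$. It is a variant of the blockwise Stein rule [3], [4]. The use of two halves of an experiment to tune shrinkage is also known; see, for example, [17].

**3. Properties of the estimate. Main result.**

**Theorem 1.** *Let $\rho_n$ be any sequence of profiles and put $R_n=R(\rho_n,\kappa\sigma^2/n)$.*

*(a) If $nR_n\to\infty$ and the errors are Gaussian, then for all plans and all estimates $\hat f$,*

$$\sup_{f\in\mathcal F(\rho_n)}\mathbf E\|\hat f-f\|^2\ge(1-o(1))R_n.\tag{9}$$

*(b) Suppose $nR_n=o(D^d)$, the errors satisfy (4), and Plan I is used. Then for every $\eta>0$ and all large $n$,*

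$$\sup_{f\in\mathcal F(\rho_n)}\mathbf E\|f_n-f\|^2\le(1+\eta)R_n+C_\eta/n.\tag{10}$$

*The constant $C_\eta$ depends only on $\eta,d,\sigma$ and the constants in (4).*

For a fixed positive profile, $R_n\to0$ and $nR_n\to\infty$ (part A of the proofs). So $D$ and $m$ can always be chosen as in (b). Hence, for Gaussian errors and **every** positive profile,

$$\inf_{\text{plans}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F(\rho)}\mathbf E\|\hat f-f\|^2\ \sim\ R(\rho,\kappa\sigma^2/n).\tag{11}$$

A choice of $D,m$ that serves $\rho$ also serves every positive profile that is $O(\rho)$. For example, take

$$m=[n^{1/d}/\log\log n],\qquad D\sim m/\log\log n.$$

This single procedure attains (11) for all positive profiles with $\rho(N)=O((\log N)^{-c})$ for some $c>0$. In particular, for every nonpolynomial signal with such decay,

$$\mathbf E\|f_n-f\|^2\le(1+o(1))\,R(\rho_f,\kappa\sigma^2/n)\le(1+o(1))\min_N\big(\rho_f(N)+\kappa\sigma^2N^d/n\big).$$

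**Remark.** Since $\rho_n$ may vary with $n$, Theorem 1 also covers unions of classes $\mathcal F(\rho)$, such as ellipsoids. Let $R_n^*$ be the supremum of $R(\rho,\kappa\sigma^2/n)$ over the profiles of the union. If $nR_n^*\to\infty$ and $nR_n^*=o(D^d)$, the minimax risk is asymptotic to $R_n^*$ and $f_n$ attains it. To see this, apply (9) and (10) to nearly extremal sequences.

**4. Deterministic plans. Limits of adaptation.** Iterating (2) $d$ times shows that it implies the weaker condition

$$\limsup_{N\to\infty}\rho(2N)/\rho(N)<2^{-d}\tag{12}$$

for $\rho=\rho_f$. Under (12), each $f\in\mathcal F(\rho)$ has a version continuous in the open cube. In the next theorem, (1) refers to that version.

**Theorem 2.** *Let $\rho$ be a positive profile satisfying (12), and assume (4).*

*(a) With Plan II, $\ \sup_{\mathcal F(\rho)}\mathbf E\|f_n-f\|^2\le(1+o(1))R(\rho,\kappa\sigma^2/n)$.*

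*(b) With Plan III, $\ \sup_{\mathcal F(\rho)}\mathbf E\|f_n-f\|^2\le(1+o(1))R(\rho,\sigma^2/n)$. For Gaussian errors, every estimate based on the same $n$ points has maximal risk at least $(1-o(1))R(\rho,\sigma^2/n)$.*

Thus, under the assumptions of [1], the optimum is reached without randomization. Moreover, $\kappa n$ points of Plan II are asymptotically as good as $n$ low-discrepancy points.

The next theorem shows that smoothness $d/2$ is a real barrier for low-discrepancy plans. It also shows that the restriction in Theorem 1(b) is unavoidable.

**Theorem 3.** *Let the errors be Gaussian and $\rho_0(N)=(N+1)^{-2\beta}$, $\beta>0$.*

*(a) Let $\beta<d/2$. Suppose a plan, possibly random or sequential, has discrepancy almost surely bounded by a nonrandom sequence $n^{-1+o(1)}$. Then every estimate has maximal risk at least $n^{-\beta/d-o(1)}$ on $\mathcal F(\rho_0)$. This exceeds by a power of $n$ the risk of Plan I, which is of order $n^{-2\beta/(2\beta+d)}$.*

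*(b) Suppose a sequence of plans and estimates $\hat f$ attains (11) for $\rho_0$. Then there is a positive profile $\rho$ with*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(\rho)}\mathbf E\|\hat f-f\|^2\big/R(\rho,\kappa\sigma^2/n)=\infty.$$

**5. Proofs.** Parts A–C are preliminary. Parts D–F prove the upper bounds, part G the matching lower bounds, and part H Theorem 3. The letter $C$ denotes constants independent of $n$, and $n$ is assumed large.

**A.** *The functional $R$.* With $\lambda_{-1}=1$, summation by parts writes the bias part of (5) as

$$\sum_N\rho(N)\big[(1-\lambda_N)^2-(1-\lambda_{N-1})^2\big].\tag{13}$$

It is therefore nondecreasing in $\rho$.

Let $\bar\rho$ be the greatest convex function on $[0,\infty)$ with $\bar\rho(N^d)\le\rho(N)$ for all $N$. It is nonnegative and tends to zero. On $[N^d,(N+1)^d]$ it is linear, with slope $-v_N$, where $v_0\ge v_1\ge\dots\ge0$. By maximality, $\bar\rho(N^d)=\rho(N)$ for $N=0$ and whenever $v_N\ne v_{N-1}$. We claim that, with $\varphi(v)=\varepsilon v/(\varepsilon+v)$,

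$$R(\rho,\varepsilon)=\sum_Ns_N\varphi(v_N),\qquad \sum_{M\ge N}s_Mv_M=\bar\rho(N^d)\le\rho(N).\tag{14}$$

Indeed, replacing $\rho(N)$ by $\bar\rho(N^d)$ does not increase (13). Termwise minimization then gives $\sum s_N\varphi(v_N)$, at $\lambda_N=v_N/(\varepsilon+v_N)$. These weights are monotone and jump only where $\bar\rho(N^d)=\rho(N)$, so for them the replacement changes nothing. This is the usual isotonic description of the best monotone filter; compare [5].

By (5), $R(\rho,\varepsilon)\le R(\rho,c\varepsilon)\le cR(\rho,\varepsilon)$ for $c\ge1$, and $R(\rho,\varepsilon)\to0$ as $\varepsilon\to0$. If $\rho$ is positive, then $\bar\rho(t)\ge\rho(M)(1-t/M^d)_+$ for every $M\ge1$. Hence all $v_N$ are positive, and (14) gives $R(\rho,\varepsilon)/\varepsilon\to\infty$.

**B.** *Legendre polynomials.* We use two classical facts [18, Theorems 7.3.3 and 8.21.2]. For $l\ge1$, we have $\sin\vartheta\,P_l(\cos\vartheta)^2\le2/(\pi l)$. Uniformly on compact subsets of $(0,\pi)$,

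$$L_l(\cos\vartheta)^2=\frac{2}{\pi\sin\vartheta}\big(1+\sin((2l+1)\vartheta)\big)+O(1/l).$$

The first fact gives

$$\phi_k^2\le Cw.\tag{15}$$

Together they give, for every continuous $u$ on $Q$,

$$N^{-d}\sum_{|k|<N}\phi_k^2\to w,\qquad s_N^{-1}\sum_{|k|=N}\int u\phi_k^2\,d\mu\to\int uw\,d\mu.\tag{16}$$

The first convergence is locally uniform in the open cube. For the second, (15) and the Riemann–Lebesgue lemma show that $\int u\phi_k^2\,d\mu\to\int uw\,d\mu$ as $\min_jk_j\to\infty$. The indices with $\min_jk_j$ below a fixed bound form a vanishing fraction of $\{|k|=N\}$.

In one variable, $\int(1-x^2)L_l'L_r'\,d\mu=l(l+1)\delta_{lr}$ and $\|L_l'\|^2=l(l+1)(2l+1)/2$. So a polynomial $g$ of degree less than $N$ satisfies

$$\|\sqrt{1-x^2}\,g'\|\le N\|g\|,\qquad \|g'\|\le N^2\|g\|.$$

**C.** *Discretization.* For $x\in[-1,1]$, let $\ell(x)$ be the length of the partition interval containing $x$. Then $\ell(x)\le(\pi/m)(\sqrt{1-x^2}+\pi/m)$. For $I\subset\{1,\dots,d\}$, define $\partial_I=\prod_{j\in I}\ell(x_j)\,\partial/\partial x_j$ inside each cell.

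On an interval, $g(x)$ equals the mean of $g$ plus $\int k(x,y)g'(y)\,dy$, with a kernel satisfying $|k|\le1$. Apply this in each variable. If $B$ is a box in a cell, with sides at most $\tau$ times those of the cell, we obtain

$$|g(x)-\operatorname{av}_Bg|\le\sum_{I\ne\emptyset}\tau^{|I|}\operatorname{av}_B|\partial_Ig|,\qquad x\in B.\tag{17}$$

Here $\operatorname{av}_B$ is the mean over $B$.

Let $\Pi$ be the orthogonal projection onto the functions constant on cells. For $g\in\mathcal P_D$, the last two inequalities of B give $\|\partial_Ig\|\le(CD/m)^{|I|}\|g\|$, because norms of tensor products of operators multiply. Taking $B=A$ and $\tau=1$ in (17), we find, for every position of the points in their cells,

$$\|g-\Pi g\|+\|g-S_eg\|\le C(D/m)\|g\|\quad(g\in\mathcal P_D),\qquad \|G_e-\mathrm{Id}\|\le CD/m.\tag{18}$$

Every partition interval has length at least $2/m^2$. Passing to the core shortens only the two end intervals, by at most $D^2/m^4$. Hence $\mu(A)\ge m^{-2d}$, and $\mu(A^\circ)/\mu(A)\to1$ uniformly in $A$.

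Now suppose the points lie in the cores, and let $g\in\mathcal P_N$ with $N\ge D$. Put $\tau=D/N$. Each $x\in A^\circ$ lies in a box $B\subset A^\circ$ similar to $A^\circ$ with ratio $\tau$. By (17),

$$\mu(A)g(x)^2\le C\tau^{-d}\sum_I\tau^{2|I|}\int_{A^\circ}(\partial_Ig)^2\,d\mu,$$

where the sum includes $I=\emptyset$. On the cores, $\ell(x_j)\le C\sqrt{1-x_j^2}/D$. So the integrals, summed over $A$, are at most $C\tau^{-2|I|}\|g\|^2$. Thus

$$\|S_eg\|\le C(N/D)^{d/2}\|g\|\qquad(g\in\mathcal P_N,\ N\ge D).\tag{19}$$

**D.** *Two noisy copies of the signal.* Put $u=\sqrt{\kappa/w}$ for Plans I and II, and $u=1$ for Plan III. The function $u$ is continuous on $Q$, and $\int uw\,d\mu$ equals $\kappa$ or $1$ respectively. We claim that

$$n\mu(A)/(2n_A)\le u(x)+o(1)\qquad\text{uniformly in }A\text{ and }x\in A.\tag{20}$$

Since $\int_Aw\,d\mu=m^{-d}$, we have $\mu(A)=m^{-d}/w(x_A)$ for some $x_A\in A$. A Riemann sum for $\int w^{-1/2}\,w\,d\mu$ gives $\sum_A\sqrt{\mu(A)}\sim m^{d/2}\sqrt\kappa$. So (7) implies (20).

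In Plan III, $1/(2n)\le\delta(n)=o(m^{-2d})$. Each core therefore contains $(1+o(1))n\mu(A)$ points, and this number tends to infinity uniformly. Again (20) follows.

Put $r=f-Pf$. By construction,

$$g_e=Pf+a_e+Z_e,\qquad a_e=G_e^{-1}PS_er,\qquad Z_e=G_e^{-1}P(Y_e-S_ef).\tag{21}$$

For $f\in\mathcal F(\rho)$, the terms $a_e$ satisfy

$$\mathbf E\|a_e\|^2\le C(D/m)\rho(D)\ \text{ for Plan I},\qquad \|a_e\|^2\le C\rho(D)\ \text{ for Plans II, III under (12)}.\tag{22}$$

For Plan I, $\mathbf ES_er=\Pi r$. Since $Pr=0$, (18) and duality give

$$\|P\Pi r\|=\|P(\Pi-\mathrm{Id})r\|\le C(D/m)\|r\|.$$

The values of $S_er$ on different cells are independent, with variances at most $\mu(A)^{-1}\int_Ar^2d\mu$. By (15),

$$\|P1_A\|^2\le\mu(A)\sum_{|k|<D}\int_A\phi_k^2\,d\mu\le C\mu(A)(D/m)^d.$$

Hence $\mathbf E\|P(S_er-\Pi r)\|^2\le C(D/m)^d\|r\|^2$, which proves the first bound in (22).

For the second, split $r$ into the pieces with $2^lD\le|k|<2^{l+1}D$, $l\ge0$. By (12) and (15), their sum converges locally uniformly in the open cube. This also gives the continuous version mentioned in Section 4. By (19) and (12),

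$$\|S_er\|\le C\sum_{l\ge0}2^{ld/2}\sqrt{\rho(2^lD)}\le C\sqrt{\rho(D)}.$$

It remains to describe the noise. Given the points, $Z_1$ and $Z_2$ are independent and centred. For a unit vector $\psi\in\mathcal P_D$, put $\psi_e=(G_e^{-1})^*\psi$, so that $\|\psi_e-\psi\|\le CD/m$. Then $\langle Z_e,\psi\rangle=\sum_ib_i\xi_i$, where by (20)

$$\sum_ib_i^2=\sigma^2\sum_A\frac1{n_A}\Big(\int_A\psi_e\,d\mu\Big)^2\le\frac{2\sigma^2}n\Big(\int u\psi^2d\mu+o(1)\Big).\tag{23}$$

This bound is uniform in $\psi$ and in the points. The Marcinkiewicz–Zygmund inequality and (4) give $\mathbf E|\sum b_i\xi_i|^p\le C(\sum b_i^2)^{p/2}$. Therefore $\mathbf E|\langle Z_e,\psi\rangle|^p\le Cn^{-p/2}$, conditionally on the points.

**E.** *One block.*

**Lemma 1.** *Let $Z_1,Z_2$ be independent centred vectors in a Euclidean space, with $\mathbf E|\langle Z_e,\psi\rangle|^p\le\omega^p$ for all unit $\psi$. For a fixed vector $\theta$, put $U=\theta+(Z_1+Z_2)/2$ and $V=(Z_1-Z_2)/2$. Then for $0\le\lambda\le1$ and $t>0$,*

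$$\mathbf E\|\Psi_0(U,V)-\theta\|^2\le\mathbf E\|\lambda U-\theta\|^2+3\omega^2,\tag{24}$$

$$\mathbf E\|\Psi_t(U,V)-\theta\|^2\le\|\theta\|^2+(\sqrt2\,\omega)^pt^{2-p}.\tag{25}$$

*Proof.* Put

$$X=\|U\|^2-\|V\|^2-\langle U,\theta\rangle=\tfrac12\big(\langle Z_1,\theta+Z_2\rangle+\langle Z_2,\theta+Z_1\rangle\big).$$

Let $\zeta_1=|\langle Z_1,\theta+Z_2\rangle|/\|\theta+Z_2\|$, with $0/0=0$. Define $\zeta_2$ symmetrically, and let $\zeta=((\zeta_1^2+\zeta_2^2)/2)^{1/2}$. By independence, $\mathbf E\zeta^p\le\omega^p$. The Cauchy–Schwarz inequality and the parallelogram identity give

$$X^2\le\zeta^2(\|U\|^2+\|V\|^2).$$

If $\|V\|<\|U\|$, then

$$\|\Psi_0-\theta\|^2=\min_{c\in\mathbb R}\|cU-\theta\|^2+X^2/\|U\|^2\le\|\lambda U-\theta\|^2+2\zeta^2.$$

Otherwise $\Psi_0=0$. With $y=\|V\|^2-\|U\|^2\ge0$, we have

$$\langle U,\theta\rangle=-y-X\le-y+\zeta\sqrt y+\sqrt2\,\zeta\|U\|\le\zeta^2/4+\sqrt2\,\zeta\|U\|.$$

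Hence $\|\theta\|^2-\|\lambda U-\theta\|^2=2\lambda\langle U,\theta\rangle-\lambda^2\|U\|^2\le\frac52\zeta^2$. This proves (24).

For (25), suppose $b=\|\Psi_t\|>0$. Then $\|V\|<\|U\|$ and $\langle U,\theta\rangle/\|U\|\ge b+t-\sqrt2\,\zeta$. So

$$\|\Psi_t-\theta\|^2\le\|\theta\|^2-b^2+2b(\sqrt2\,\zeta-t)\le\|\theta\|^2+(\sqrt2\,\zeta-t)_+^2.$$

The last bound also holds if $b=0$. Now use $(x-t)_+^2\le x^pt^{2-p}$ for $x\ge0$. ∎

**F.** *The upper bounds.* Fix $0<\eta<1$. Write $\rho$ for $\rho_n$, and put

$$\varepsilon=\frac{\sigma^2}n\int uw\,d\mu,\qquad R=R(\rho,\varepsilon).$$

Let $f\in\mathcal F(\rho)$, and let $\tilde f$ be given by (8) with $g_e$ replaced by $Pf+Z_e$.

The map $\Psi_t$ is continuous. Where it is nonzero, its derivatives in $U$ and in $V$ have norm at most $2$. So it is 2-Lipschitz in each argument, and

$$\|f_n-\tilde f\|^2\le4(\|a_1\|^2+\|a_2\|^2).\tag{26}$$

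We bound the risk of $\tilde f$ conditionally on the points. Let $\theta_j$ be the part of $f$ in block $j$, and

$$r_j=\min_{0\le\lambda\le1}\big[(1-\lambda)^2\|\theta_j\|^2+\lambda^2\varepsilon T_j\big]=\frac{\|\theta_j\|^2\,\varepsilon T_j}{\|\theta_j\|^2+\varepsilon T_j}.$$

Lemma 1 applies with $\omega^2=C/n$. By (23) and (16), the expected squared norm of $(Z_1+Z_2)/2$ in block $j$ is at most $(1+\eta)\varepsilon T_j$ for $j\ge j_0(\eta)$. Note also that $\|\Psi_t-\Psi_0\|\le t$. There are three cases.

1. If $j\ge j_0$ and $\|\theta_j\|^2\le\eta\varepsilon T_j$, then $\|\theta_j\|^2\le(1+\eta)r_j$. By (25), the risk of the block is at most $(1+\eta)r_j+Cn^{-1}T_j^{-(p-2)/4}$.
2. If $j\ge j_0$ and $\|\theta_j\|^2>\eta\varepsilon T_j$, then $r_j\ge\eta\varepsilon T_j/2$. By (24), the risk is at most $\big(\sqrt{(1+\eta)r_j+3\omega^2}+t_j\big)^2$. This is at most $(1+2\eta)r_j$ if $j_0$ is large enough.
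3. The blocks $j<j_0$ contribute at most $C_\eta/n$ in total, by (24) with $\lambda=1$.

Summing over the blocks gives

$$\mathbf E\|\tilde f-f\|^2\le(1+2\eta)\sum_{j<J}r_j+\rho_f(D)+C_\eta/n.$$

Let $(\lambda_N)$ attain (5) for $\rho$. Bound $r_j$ by using the weight $\lambda_{N_j}$. This is the largest weight of the block, so the bias does not increase.

Since $N_{j+1}/N_j\to1$, we have $\sum_{j:N_j<M}T_j\le(1+\eta)M^d+C_\eta$ for all $M$. Integrating this over the level sets $\{N:\lambda_N^2>y\}$, $0<y<1$, gives

$$\sum_jT_j\lambda_{N_j}^2\le(1+\eta)\sum_Ns_N\lambda_N^2+C_\eta.$$

Assume now that $nR=o(D^d)$. Then $\lambda_D^2\le R/(\varepsilon D^d)\to0$, and

$$\rho_f(D)\le(1-\lambda_D)^{-2}\sum_{|k|\ge D}(1-\lambda_{|k|})^2c_k^2.$$

Combining these estimates with the monotonicity of (13), we get

$$\mathbf E\|\tilde f-f\|^2\le(1+C\eta)R+C_\eta/n.$$

By (26), it remains to show that $\mathbf E\|a_e\|^2=o(R)$. For Plan I this follows from (22) and $\rho(D)\le(1-\lambda_D)^{-2}R$. Theorem 1(b) is proved.

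For Plans II and III, (12) gives $\rho(N)=O(N^{-d-c})$ for some $c>0$. Hence $nR=O(n^{d/(2d+c)})=o(D^d)$, as required. Fix $l$ and put $D'=[D/2^l]$. Then $\lambda_{D'}\to0$ as well, so

$$\rho(D)\le2^{-ld}\rho(D')\le2^{-ld}(1+o(1))R.$$

Since $l$ is arbitrary, $\rho(D)=o(R)$. With (22), this proves the upper bounds of Theorem 2.

**G.** *The lower bounds.*

**Lemma 2.** *Let the errors be Gaussian. Let $h\ge0$ be bounded and lower semicontinuous on $Q$, with $I=\int h\sqrt w\,d\mu>0$. Suppose the plans satisfy, for some $B>0$,*

$$\sup_{f\in\mathcal F(\rho_n)}\mathbf E_f\,\frac1n\sum_ih(x_i)^2\le B+o(1).$$

*Put $\varepsilon=\sigma^2I^2/(Bn)$ and $R=R(\rho_n,\varepsilon)$. If $R/\varepsilon\to\infty$, every estimate has maximal risk at least $(1-o(1))R$ on $\mathcal F(\rho_n)$.*

The choice $h=1$, $B=1$ is valid for every plan and gives Theorem 1(a).

For Theorem 2(b), take the continuous function $h=\min(\sqrt w,L)$. The points are equidistributed, so we may take $B=\int h^2d\mu\le I$. Then $I^2/B\ge I$, and $I\to1$ as $L\to\infty$.

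*Proof of Lemma 2.* We use a Gaussian prior as in [2], with a spatial modulation in the spirit of [7].

Approximate $h$ from below by a nonnegative continuous function with compact support in the open cube. By Weierstrass' theorem, that function is a uniform limit of functions $q^2\sqrt w$, where $q$ is a polynomial divisible by $\prod_j(1-x_j^2)$. These replacements change $I$, and increase $B$, by arbitrarily little. By the scaling inequalities in A, we may therefore assume

$$h=q^2\sqrt w,\qquad I=\int q^2w\,d\mu.$$

Let $l$ be the degree of $q$. Note that $q^2w$ is continuous on $Q$ and vanishes on its boundary.

Since $\varepsilon=o(R)$, the following holds for every fixed sequence $\omega_N\to1$:

$$0\le z_N\le C\varepsilon,\quad\sum s_Nz_N=O(R)\quad\Longrightarrow\quad\sum s_Nz_N|\omega_N-1|=o(R).\tag{27}$$

*Step 1: the prior.* Fix $0<\eta<1/4$, take $v_N$ from (14) for $\rho=\rho_n$, and put $v_N'=\min(v_{N+l},\varepsilon/\eta)$. Then $\sum s_Nv_N'\le(1+1/\eta)R$. By (27) and $s_{N-l}/s_N\to1$,

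$$\sum s_N\varphi(v_N')\ge(1-\eta)\sum s_N\varphi(v_{N+l})\ge(1-\eta-o(1))R.$$

Remove mass $\eta R$ from the far end. That is, define $b_N$ by

$$\sum_{M\ge N}s_Mb_M=\Big(\sum_{M\ge N}s_Mv_M'-\eta R\Big)_+.$$

The sequence $b_N$ is nonincreasing and finitely supported, and $0\le b_N\le v'_N$. Put $\tau_N=\sum_{M\ge(N-l)_+}s_Mb_M$. Since $\varphi$ is 1-Lipschitz and $s_M\le s_{M+l}$, (14) gives

$$\sum s_N\varphi(b_N)\ge(1-2\eta-o(1))R,\qquad \tau_N\le(\rho(N)-\eta R)_+.\tag{28}$$

The prior is the law of

$$f=q\sum_k\theta_k\phi_k,\qquad \theta_k\ \text{independent},\quad\theta_k\sim\mathcal N(0,b_{|k|}/I).$$

*Step 2: the prior concentrates on the class.* Multiplication by $q$ raises degrees by at most $l$. So

$$\rho_f(N)\le X_N:=\Big\|q\sum_{|k|\ge N-l}\theta_k\phi_k\Big\|^2.$$

By (16) and (27), $\mathbf EX_N=\tau_N+o(R)$ uniformly in $N$. The variable $X_N$ is the squared norm of a centred Gaussian vector whose covariance has norm $O(\varepsilon)$. Hence $\operatorname{Var}X_N=O(\varepsilon R)=o(R^2)$.

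If $\tau_N=0$, then $\rho_f(N)=0$. Group the other $N$ according to the value of $\lceil2\tau_N/(\eta R)\rceil$. The number of groups is bounded, because $\tau_0=O(R)$. By Chebyshev's inequality, with probability tending to one, the first element $N'$ of every group satisfies $X_{N'}\le\tau_{N'}+\eta R/2$. Then, for every $N$ in that group, (28) gives

$$\rho_f(N)\le\rho_f(N')\le\tau_N+\eta R\le\rho(N).$$

So, for a suitable $C_1$, the event $\mathcal E=\{f\in\mathcal F(\rho),\ \|f\|^2\le C_1R\}$ has probability tending to one.

Projecting an estimate onto the ball $\{\|g\|^2\le C_1R\}$ does not increase its loss on $\mathcal E$. After this projection, the complement of $\mathcal E$ contributes $o(R)$ to the average loss, since $\mathbf E\|f\|^4=O(R^2)$. Thus the maximal risk is at least $\mathcal B-o(R)$, where $\mathcal B$ is the Bayes risk. Also, under the prior, $\mathbf E\,n^{-1}\sum h(x_i)^2\le B+o(1)$.

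*Step 3: the Bayes risk.* Keep only the indices with $b_{|k|}>0$, and let $\Phi(x)=(\phi_k(x))_k$. The rule for choosing the points contributes no factor depending on $\theta$ to the likelihood. So, for any sequential plan, the posterior law of $\theta$ is Gaussian with precision matrix

$$\Omega=\operatorname{diag}(I/b_{|k|})+\sigma^{-2}\sum_iq(x_i)^2\,\Phi(x_i)\Phi(x_i)^T.$$

Consequently $\mathcal B=\mathbf E\int q(y)^2\,\Phi(y)^T\Omega^{-1}\Phi(y)\,d\mu(y)$.

Put $z_N=\varphi(b_N)$ and $K(x,y)=\sum_kz_{|k|}\phi_k(x)\phi_k(y)$. Apply the inequality $\Phi^T\Omega^{-1}\Phi\ge2a^T\Phi-a^T\Omega a$ with $a=(z_{|k|}\phi_k(y)/I)_k$. This yields

$$\mathcal B\ge\sum_k\Big(2z_{|k|}-\frac{z_{|k|}^2}{b_{|k|}}\Big)\frac{\|q\phi_k\|^2}I-\frac1{\sigma^2I^2}\,\mathbf E\sum_iq(x_i)^2\,\|qK(x_i,\cdot)\|^2.\tag{29}$$

Let $\Sigma=\sum s_Nz_N^2\le\varepsilon R$. Step 4 shows that, uniformly in $x\in Q$,

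$$q(x)^2\|qK(x,\cdot)\|^2\le h(x)^2\,\Sigma+o(\varepsilon R).\tag{30}$$

The subtracted term in (29) is then at most $\Sigma/\varepsilon+o(R)$. Apply (16) and (27) to the first term. Since $1/z_N=1/b_N+1/\varepsilon$, we obtain

$$\mathcal B\ge\sum_Ns_N\Big(2z_N-\frac{z_N^2}{b_N}-\frac{z_N^2}\varepsilon\Big)-o(R)=\sum_Ns_Nz_N-o(R).$$

By (28), this is at least $(1-2\eta-o(1))R$. As $\eta$ is arbitrary, only (30) remains.

*Step 4: proof of (30).* Put $\Delta_N=z_N^2-z_{N+1}^2\ge0$. Then $\sum\Delta_N\le\varepsilon^2=o(\varepsilon R)$ and $\sum(N+1)^d\Delta_N=\Sigma$. Hence

$$\sum_Nc_N\Delta_N=o(\varepsilon R)\qquad\text{for every fixed sequence }c_N=o(N^d).\tag{31}$$

By (15) and (16), $q^4\sum_{|k|\le N}\phi_k^2=(N+1)^d(h^2+o(1))$ uniformly on $Q$. Therefore

$$q(x)^4\|K(x,\cdot)\|^2=\sum_N\Delta_N\,q(x)^4\sum_{|k|\le N}\phi_k(x)^2=h(x)^2\,\Sigma+o(\varepsilon R).$$

We must show that $q(y)$ may be replaced by $q(x)$ inside the norm in (30). Recall the recurrence $xL_r=\alpha_{r+1}L_{r+1}+\alpha_rL_{r-1}$, where $0\le\alpha_r\le1$. Fix a coordinate $j$, and let $k^+$ be $k$ with $k_j$ increased by one. The recurrence gives the Christoffel–Darboux type identity

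$$(y_j-x_j)K(x,y)=\sum_k\alpha_{k_j+1}\big(z_{|k|}-z_{|k^+|}\big)\big(\phi_k(x)\phi_{k^+}(y)-\phi_{k^+}(x)\phi_k(y)\big).$$

Exactly $(N+1)^{d-1}$ indices have $|k|=N$ and $|k^+|=N+1$. Also $(z_N-z_{N+1})^2\le\Delta_N$. By (15) and (31),

$$\int|y-x|^2K(x,y)^2\,d\mu(y)\le Cw(x)\sum_N(N+1)^{d-1}\Delta_N=w(x)\,o(\varepsilon R).$$

Since $q$ is Lipschitz and $q^2w$ is bounded, $q(x)^2\|(q-q(x))K(x,\cdot)\|^2=o(\varepsilon R)$ uniformly in $x$. The triangle inequality gives (30). ∎

**H.** *Proof of Theorem 3.* Use the angles $\vartheta_j=\arccos x_j$. For $0<t\le\pi/4$, let

$$W_t=\{x:\ t\le\vartheta_j\le2t\ \text{for all }j\}.$$

Suppose that, under some signal $f_0$, the expected number of points in $W_t$ is at most $L$, where $L\ge1$. Divide $W_t$ into equal angular cubes of side $b=t/\lceil(2L)^{1/d}\rceil$. There are at least $2L$ of them, so the interior of one receives no point with probability at least $1/2$.

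Let $\psi$ be a fixed smooth bump, rescaled to have its support inside that cube and normalized by $\|\psi\|=1$. Run the experiment for $f_0$ and $f_0\pm a\psi$ with the same errors and randomization. On the event just described, the three runs coincide. Hence, for every $a>0$,

$$\max_{f=f_0\pm a\psi}\mathbf E_f\|\hat f-f\|^2\ge a^2/2.\tag{32}$$

The Legendre operator $\mathcal L=-\sum_j(\partial^2_{\vartheta_j}+\cot\vartheta_j\,\partial_{\vartheta_j})$ has eigenfunctions $\phi_k$, with eigenvalues $\sum_jk_j(k_j+1)\ge|k|^2$. On $[t,2t]$, the $l$-th derivative of $\cot$ is $O(b^{-l-1})$. On $W_t$, the angular density of $\mu$ varies by a factor of at most $2^d$. Thus $\|\mathcal L^r\psi\|\le C_rb^{-2r}$ for all integers $r\ge0$. It follows that

$$\rho_\psi(N)\le C_c(1+bN)^{-c}\qquad\text{for every }c>0.\tag{33}$$

(a) Take $f_0=0$ and $t=n^{-1/(2d)}$. Then $\mu(W_t)\le C/n$, so the discrepancy bound allows $L=n^{o(1)}$. This gives $b=n^{-1/(2d)-o(1)}$. By (33), $\pm a\psi\in\mathcal F(\rho_0)$ for $a^2=b^{2\beta}/C_{2\beta}$. Now (32) gives the lower bound. The rate of Plan I follows from Theorem 1 and (34) below.

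(b) Put $\pi_t=\kappa^{-1/2}\int_{W_t}\sqrt w\,d\mu$. Then $0<\pi_t<1/2$ and $\pi_t\le Ct^{3d/2}$. Fix $t$. We claim that, for all large $n$, some $f_0\in\mathcal F(\rho_0)$ gives at most $2\pi_tn$ points in $W_t$ on average.

If not, apply Lemma 2 along a subsequence, with $h=1_{Q\setminus W_t}$ and $B=1-2\pi_t$. Here

$$I^2/B=\kappa(1-\pi_t)^2/(1-2\pi_t)>\kappa.$$

In view of (34), this contradicts the optimality of the procedure on $\mathcal F(\rho_0)$.

So we may take $L=2\pi_tn$, and then $b^{-d}\le Cnt^{d/2}$. For $M=\lceil t^{-1/4}/b\rceil$, (33) gives

$$\rho_\psi(M)\le Ct^{1/4},\qquad M^d/n\le Ct^{1/4},$$

with $C$ independent of $t$. For fixed $t$, we have $M\to\infty$ as $n\to\infty$.

Now put $a_i^2=2^{-i^2}$ and $t_i=a_i^{16}$ for $i\ge1$. Choose increasing $n_i$, with corresponding $f_{0,i},\psi_i,M_i$, so large that

$$\rho_0(M_i)+\sum_{l<i}a_l^2\rho_{\psi_l}(M_i)\le a_i^4.$$

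Define $\rho=2\rho_0+2\sum_ia_i^2\rho_{\psi_i}$. This is a positive profile, and $f_{0,i}\pm a_i\psi_i\in\mathcal F(\rho)$. By (32), the maximal risk at $n=n_i$ is at least $a_i^2/2$. On the other hand,

$$R(\rho,\kappa\sigma^2/n_i)\le\rho(M_i)+\sigma^2M_i^d/n_i\le Ca_i^4+2\sum_{l>i}a_l^2=o(a_i^2).$$

This proves Theorem 3. ∎

**6. Examples.** Let $\beta>0$ and $\alpha=d/(2\beta+d)$.

*Power decay.* Suppose $\rho(N)\sim KN^{-2\beta}$. Then $\bar\rho(t)\sim Kt^{-2\beta/d}$, and convexity gives $v_N\sim(2\beta K/d)N^{-2\beta-d}$. By (14), as $\varepsilon\to0$,

$$R(\rho,\varepsilon)\sim\int_0^\infty\frac{\varepsilon\,dt}{1+\varepsilon d\,t^{1/\alpha}/(2\beta K)}=\frac{\pi\alpha}{\sin\pi\alpha}\Big(\frac{2\beta K}d\Big)^\alpha\varepsilon^{1-\alpha}.\tag{34}$$

The ratio of the optimal risk (11) to the value (3) therefore tends to

$$\kappa^{1-\alpha}\,\frac{\pi\alpha(1-\alpha)}{\sin\pi\alpha}<1.$$

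For $d=\beta=2$ it is about $0.715$. On the plans of [1] themselves the factor $\kappa^{1-\alpha}$ is absent, and the ratio is about $0.806$.

The value computed in formula (12) of [1] is (3). The first display of Section 3 of [1] has $(1-\gamma)\rho(N)$ in place of $\rho(N)$. That expression cannot in general bound the maximal risk on $\mathcal F(\rho)$. As $\beta\downarrow d/2$, its ratio to (3) tends to $1/\sqrt2$, whereas by Theorem 2(b) the best possible ratio on those plans tends to $\pi/4$.

*Geometric decay.* If $\rho(N)=e^{-cN}$, then (14) gives the optimal risk

$$(1+o(1))\,\kappa\sigma^2n^{-1}(c^{-1}\log n)^d\sim\kappa\,\mathcal A(n).$$

So (3) is improved even when $\gamma=0$.

*Ellipsoids.* The set $\{\sum|k|^{2\beta}c_k^2\le K\}$ is a union of classes $\mathcal F(\rho)$. Pinsker's least favourable variances [2] are nonincreasing in $|k|$, so by (14) the supremum of $R$ over this set is Pinsker's value. By the Remark in Section 3, for every $\beta>0$ the minimax risk over all plans is asymptotic to

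$$\Big(\frac K\alpha\Big)^\alpha\Big(\frac{\beta\,\kappa\,\sigma^2}{(\beta+d)\,n}\Big)^{1-\alpha}.$$

The single procedure of Section 3 attains it for all $\beta$ and $K$.

**7. Computational complexity.** Let $d\ge2$. Use Plan II with the centres of the cells, $m=[n^{1/(d+1)}]$ and $D\sim m/\log m$.

The cell means cost $O(n)$ operations. The map from them to the coefficients of $g_e$ is the tensor power of one $D\times m$ matrix. This matrix is formed in $O(mD^2)$ operations and applied along the axes in $O(m^dD)$ operations. The shrinkage (8) costs $O(D^d)$. So the asymptotically minimax estimate of Theorem 2(a) is computed in $O(n)$ elementary operations.
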